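# Recovering Latent Homophily in Therapeutic Communities with Resident Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Role model effects in therapeutic communities have been estimated by adjusting for latent positions embedded from a network of affirmations. Only contemporaries can exchange affirmations, so we ask whether all residents can be placed in one coordinate system at all. Consider an $m$-bed unit that admits $n$ residents, each exchanging on the order of $\Delta\gg\log n$ affirmations, and put $\gamma_n=n/(m^2\Delta)$. We show that the minimax squared error for the positions is of order $1/\Delta+\min(1,\gamma_n)$. For independent random positions we find the exact limit of the optimal risk, for every limit of $\gamma_n$. It is determined by a Brownian motion on the symmetry group of the position distribution. Slightly more than $\gamma_n$ network covariates remove the homophily bias in the role model effect. Under a continuous symmetry, $o(\gamma_n)$ covariates can leave all of it, however they are computed. The adjacency spectral embedding can leave all of it with $o(n/m)$ dimensions.

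## 1 Introduction

When people choose their own peers, unobserved traits can drive both ties and outcomes, and peer influence is confounded with homophily (Shalizi and Thomas, 2011). One remedy is to estimate these traits from the network and enter them in the outcome regression (McFowland and Shalizi, 2023).

Nath, Warren and Paul (2022), henceforth NWP, apply this remedy to therapeutic communities (TCs). They fit a random dot product graph (RDPG) to the affirmations exchanged by residents. They then regress graduation on peer graduation and the adjacency spectral embedding (ASE). Chang and Paul (2024) and Nath et al. (2025) develop the approach further.

The regression uses one coefficient vector for everyone, so it needs all positions in one coordinate system. The RDPG provides this because any two vertices may be linked. In the units studied by NWP, however, stays last at most 180 days and the records cover about three years. The network determines the positions of a group of contemporaries only up to rotation, and the coordinates must be handed on from group to group. *For how long can they be handed on?*

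We show that the horizon, counted in stays, is of the order of the number of affirmations exchanged in the whole unit during one stay. Theorem 1 gives the minimax rate and a polynomial time estimator that attains it. Theorem 2 gives the exact optimal risk across the transition. Theorem 3 identifies the number of network covariates needed to adjust for homophily.

Stitching overlapping local embeddings is an established idea (Cucuringu, Lipman and Singer, 2012; Bishop and Yu, 2014). The closest method is that of Zheng and Tang (2024), who align embeddings along a chain of submatrices and derive entrywise error bounds and normal approximations. Limits on accuracy are known when noisy relative rotations are themselves the data (Boumal et al., 2014; Abbe et al., 2018), and for discrete labels on graphs with locality (Chen et al., 2016). Dalla Riva (2026) studies rotational ambiguity for a fixed set of vertices with moving positions. We know of no earlier minimax rate or exact risk for an RDPG with turnover.

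The difficulty is that relative rotations must be extracted from positions known only to accuracy $\Delta^{-1/2}$. A second order bias of $1/\Delta$ per step would destroy the alignment after $\Delta$ stays, whereas the true horizon is $m\Delta$ stays. We construct links with bias $O(1/(m\Delta))$. We then make them efficient by a one-step correction, a device that Xie and Xu (2023) use for individual positions. Our lower bounds twist the configuration slowly, as in the Mermin–Wagner theorem (Mermin and Wagner, 1966; Pfister, 1981). Javanmard and Montanari (2013) use a related deformation for localization from distances.

## 2 Methods

### 2.1 Statistical problem setup

Take the length of a stay as the unit of time. A unit with $m$ beds is kept full, so resident $i\in\{1,\dots,n\}$ is present during $[t_i,t_i+1]$, where $t_i=i/m$. Two residents overlap for a time $w_{ij}=(1-|t_i-t_j|)_+$. Given positions $X_i\in\mathbb R^d$, the affirmation counts are independent for $i<j$, with

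$$
A_{ij}=A_{ji}\sim\operatorname{Poisson}(\theta w_{ij}X_i^TX_j),\qquad A_{ii}=0. \tag{1}
$$

This is the RDPG for counts, with a rate proportional to the time spent together. Write

$$
\tau=\frac nm,\qquad \Delta=m\theta,\qquad \gamma_n=\frac{\tau}{m\Delta}=\frac{n}{m^2\Delta}.
$$

Throughout, $d\ge2$ is fixed, $n\ge m$, $\theta$ is bounded and $\Delta/\log n\to\infty$. Divide the residents into consecutive *cohorts* $B_1,B_2,\dots$ of size $p=\lfloor m/8\rfloor$, with the remainder added to the last. Within any three consecutive cohorts, $w_{ij}\ge1/2$.

Fix $c_0>0$, small enough in terms of $d$. We consider two settings.

* **Fixed positions.** The class $\mathcal X$ consists of the configurations in which $\|X_i\|\le1$, $X_i^TX_j\ge c_0$, and every cohort has second moment matrix at least $c_0I$.
* **Random positions.** The $X_i$ are independent copies of $X\sim F$. On the support of $F$, $\|x\|\le1$ and $x^Ty\ge c_0$. Also $\Sigma=\mathbb EXX^T\succeq2c_0I$.

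An estimate $\hat P$ of the inner products has loss

$$
\ell(\hat P)=n^{-2}\sum_{i,j}(\hat P_{ij}-X_i^TX_j)^2 .
$$

The sum includes pairs who never met. A function $y$ of position is identified with the vector $(y(X_i))_{i\le n}$.

### 2.2 The spectral embedding under turnover

The kernel $x^Ty$ is positive, so by the Perron–Frobenius theorem the largest eigenvalue of $\Sigma$ is simple. Let $e_1$ be its unit eigenvector, with $e_1^TX>0$.

**Proposition 1.** *Suppose the positions are random and $\tau\to\infty$. Let $\Pi$ project onto the $K$ leading singular vectors of $A$, where $K=o(\tau)$. Then $\|\Pi y\|^2=o_p(n)$ for every bounded $y$ with $\mathbb E[y(X)e_1^TX]=0$.*

Thus an ASE of fixed dimension misses $d-1$ of the $d$ latent coordinates. Avrachenkov, Bobu and Dreveton (2021) observed a similar displacement of informative eigenvectors in geometric block models. Proposition 1 does not contradict Theorem 1 of NWP, whose network model has no factor $w_{ij}$.

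### 2.3 Estimating homophily by chaining cohorts

Assigning each affirmation at random to one of several folds splits $A$ into independent networks obeying (1) with a smaller rate $\theta'$. From a fold $A'$ we form $Y_{ij}=A'_{ij}/(\theta'w_{ij})$, which is unbiased for $X_i^TX_j$.

In the algorithm, each statistic is computed from unused counts every time it appears. Each pair is used a bounded number of times, so a fixed number of folds suffices.

> **Algorithm 1 (chained embedding).**
>
> 1. In each cohort, embed $(Y_{ij})$, with zero diagonal, using the positive parts of its $d$ largest eigenvalues. Break ties and signs uniformly at random. Project the rows onto the unit ball to get pilots $V_i$.
> 2. For $1\le|k-l|\le2$, let $T_{kl}=\operatorname{ave}_{i\in B_k,\,j\in B_l}Y_{ij}V_iV_j^T$. With $l,l'$ the two cohorts nearest to $k$, let $\hat H_k$ be the square root of the symmetric part of $T_{kl}T_{l'l}^{-1}T_{l'k}$.
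> 3. Let the link $M_k$ be the orthogonal polar factor of $\hat H_k^{-1}T_{k,k+1}\hat H_{k+1}^{-1}$, or $I$ if this is undefined.
> 4. For $i\in B_k$, let $U_i=\hat H_kT_{lk}^{-1}\operatorname{ave}_{j\in B_l}Y_{ij}V_j$, where $l$ is a neighbor of $k$. The matrix prefactor is computed once per cohort. It is set to zero if it is undefined or has norm above $4/c_0$.
> 5. Return $\hat X_i$, the projection of $M_1\cdots M_{k-1}U_i$ onto the unit ball.

The pilots serve only as weights. Given them, each $T_{kl}$ is exactly unbiased for a product of two $d\times d$ matrices, so errors in the pilots do not accumulate.

**Theorem 1.** *There are constants $c,C>0$ such that, for all large $n$,*

$$
c\Big\{\frac1\Delta+\min(1,\gamma_n)\Big\}\le\inf_{\hat P}\sup_{\mathcal X}\mathbb E\,\ell(\hat P)\le C\Big\{\frac1\Delta+\min(1,\gamma_n)\Big\}.
$$

*For Algorithm 1, the upper bound also holds for $\mathbb E\min_{Q\in O(d)}n^{-1}\sum_i\|Q\hat X_i-X_i\|^2$.*

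The term $1/\Delta$ is the usual RDPG rate. Turnover therefore costs nothing in rate until $n\asymp m^2$, and it prevents consistency from $n\asymp m^2\Delta$ onwards.

### 2.4 Result on random latent positions

If all cohorts come from one population, the shape of $F$ helps to orient them. It cannot detect rotations in the compact group

$$
G=\{g\in O(d):gX\sim F\}.
$$

Let $G_0$ be the identity component of $G$ and $\mathfrak g$ its Lie algebra. With $X,X'$ independent, define an inner product on skew-symmetric matrices by

$$
\mathcal I(\Omega,\Omega')=\frac1{12}\,\mathbb E\,\frac{(X^T\Omega X')(X^T\Omega'X')}{X^TX'} .
$$

For an $\mathcal I$-orthonormal basis $(\Omega_a)$ of $\mathfrak g$, put $\Lambda=-\sum_a\Omega_a^2$. This matrix is positive semidefinite, and its kernel is the space of vectors fixed by $G_0$. Since $\mathcal I$ is invariant under conjugation by $G$, the matrices $\Lambda$ and $\Sigma$ commute with $G$ and with each other. Finally, let

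$$
\varphi(x)=\int_0^1\!\!\int_0^1(1-e^{-x|s-t|})\,ds\,dt=1-\frac{2(x-1+e^{-x})}{x^2}.
$$

**Theorem 2.** *Suppose the positions are random, $F$ is known, and $\gamma_n\to\gamma\in[0,\infty]$. Then*

$$
\inf_{\hat P}\mathbb E\,\ell(\hat P)\longrightarrow\operatorname{tr}\{\Sigma^2\varphi(\gamma\Lambda)\},
$$

*where for $\gamma=\infty$ the matrix $\varphi(\gamma\Lambda)$ means the projection onto the range of $\Lambda$.*

Consistent recovery is thus possible exactly when $\gamma=0$ or $G$ is finite. Stochastic block models have finite $G$. Models with two or more isotropic latent traits do not. For $0<\gamma<\infty$, the coordinate system of the optimal estimator drifts like a Brownian motion on $G_0$.

### 2.5 Result on the role model effect

Residents exit in order of admission. Without observed covariates, the role model equation of NWP for graduation $S_i$ becomes

$$
\mathbb P(S_i=1\mid A,(X_j)_j,S_1,\dots,S_{i-1})=\alpha+\beta^TX_i+\rho R_i,\qquad R_i=\frac{\sum_{j<i}A_{ij}S_j}{\sum_jA_{ij}}.
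$$

We set $0/0=0$. We assume that $|\rho|<1$ and that the probability lies in $[0,1]$ for every $R_i\in[0,1]$. By contraction there is a unique $[0,1]$-valued function $r$ satisfying

$$
r(x)=\frac{\mathbb E[x^TX\{\alpha+\beta^TX+\rho r(X)\}]}{2\,\mathbb E[x^TX]}. \tag{2}
$$

Let $\hat\rho$ be the coefficient of $R$ in the least squares regression of $S$ on an intercept, $R$ and some adjustment columns.

**Theorem 3.** *Suppose the positions are random and $\tau\to\infty$.*

*(a) Suppose that $1$, $r(X)$ and the coordinates of $X$ are linearly independent. Divide the study into $N\le\tau$ equal periods, with $N/\gamma_n\to\infty$. Adjust for the $dN$ products of $\hat X_i$ with the period indicators. Then $\hat\rho\to\rho$ in probability.*

*(b) Suppose that $\rho=0$ and that $\beta\neq0$ lies in the range of $\Lambda$. Put $r_0=r-\alpha/2$. Adjust for any $K=o(\gamma_n)$ columns computed from $A$. Then, in probability,*

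$$
\hat\rho\longrightarrow\frac{\mathbb E[r_0(X)\beta^TX]}{\mathbb E[r_0(X)^2]}, \tag{3}
$$

*which is also the limit without adjustment.*

*(c) For $\rho$ and $\beta$ as in (b), if $e_1^TX$ is not constant, then (3) holds after adjusting for an ASE of any dimension $K=o(\tau)$.*

When $\gamma_n\to0$, part (a) allows $N=1$, so the regression of NWP works with $\hat X$ in place of the ASE. Its independence condition excludes the asymptotic collinearity studied by Hayes and Levin (2024).

## 3 An example

Let $X=s\,(a,\ b\cos\vartheta,\ b\sin\vartheta)$, where $a>b>0$ and $a^2+b^2\le1$. The angle $\vartheta$ is uniform, and the sociability $s\in[1/2,1]$ is independent and not constant. Here $G=O(2)$ acts on the last two coordinates. Since

$$
\mathbb E\,\frac{b^4\sin^2\vartheta}{a^2+b^2\cos\vartheta}=a^2-\sqrt{a^4-b^4},
$$

the optimal risk converges to

$$
\frac{b^4(\mathbb Es^2)^2}{2}\;\varphi\!\left(\frac{12\gamma}{(\mathbb Es)^2\,(a^2-\sqrt{a^4-b^4})}\right).
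$$

Now let $\rho=0$, and let $\beta\ne0$ have first coordinate zero. All three parts of Theorem 3 apply. The spurious effect (3) equals $4a^2(\mathbb Es)^2/(b^2\mathbb Es^2)$, while the adjustment in part (a) gives the correct limit of zero.

## 4 Discussion

### 4.1 Scope

We have treated Poisson counts, equal stays and known $d$. Binary ties and unequal stays are not covered. The lower bounds concern methods that use the network alone, and covariates or outcomes correlated with the positions could supply further orientation. Theorem 3 concerns least squares and does not analyze the measurement error correction of NWP.

### 4.2 Takeaway for TC studies

The affirmation networks of NWP have $m=80$ and between 337 and 472 residents, so $n<m^2$. At the level of rates, such records contain enough information to align all cohorts. They also span several stays, so Proposition 1 gives reason to doubt that a global ASE performs this alignment. A small change in $\hat\rho$ after ASE adjustment need not indicate weak homophily. These conclusions are asymptotic, and we have not reanalyzed the data.

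## Appendix: Proofs

Put $\eta=(m\Delta)^{-1/2}$, so that $\gamma_n=\tau\eta^2$, and put $\varepsilon=(\log n/\Delta)^{1/4}$. An event is *overwhelmingly likely* if its probability is $1-n^{-\omega(1)}$. By Hoeffding's inequality, random positions are overwhelmingly likely to lie in $\mathcal X$. We use three standard facts.

1. A sum of independent centered symmetric $q\times q$ matrices, each of norm at most $b$, with total variance of norm at most $v$, has norm above $t$ with probability at most $2q\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2012). This extends to Poisson counts by binomial approximation.
2. For $q\times d$ matrices, $\min_{O\in O(d)}\|V-UO\|_F^2\le C\|VV^T-UU^T\|_F^2/\sigma_d(U)^2$ (Tu et al., 2016, Lemma 5.4).
3. The Kullback–Leibler divergence of Poisson$(\lambda')$ from Poisson$(\lambda)$ is at most $(\lambda'-\lambda)^2/\lambda$.

Suppose each $X_i$ is replaced by $g_iX_i$, where the $g_i$ are orthogonal and $\|g_{i+1}-g_i\|\le u$. By the third fact,

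$$
\text{each overlapping pair contributes at most } C\theta m^2u^2 \text{ to the divergence.} \tag{4}
$$

### Proof of Proposition 1

Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with eigenvectors $e_a$. For bounded $f$ and $m<i\le n-m$, we have $\sum_{j\ne i}w_{ij}=m-1$. Independence given $X_i$ then yields

$$
\mathbb E\{(Af)_i/\Delta-X_i^T\mathbb E[Xf(X)]\}^2=O(1/\Delta).
$$

For the other $2m=o(n)$ indices the left side is bounded.

Write $y=\sum_{a\ge2}b_ae_a^TX+y^\perp$, with $\mathbb E[Xy^\perp]=0$. Each summand $f$ satisfies $\|(A/\Delta-\lambda)f\|^2=o_p(n)$ for some $\lambda\in[0,\lambda_2]$.

Choose $L$ with $\lambda_*=\lambda_1(1-1/L)>\lambda_2$. Restrict $e_1^TX$ to windows of $Lm$ residents separated by gaps of $m$ residents. The resulting vectors have disjoint supports with no ties between them. Their Rayleigh quotients for $A/\Delta$ are identically distributed and converge in probability to $\lambda_1(1-1/(3L))$.

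With probability tending to one, at least $c\tau$ eigenvalues therefore exceed $\lambda_*$. All $K$ selected eigenvalues then have modulus at least $\lambda_*$, and

$$
\|\Pi f\|\le\frac{\|(A/\Delta-\lambda)f\|}{\lambda_*-\lambda_2}=o_p(\sqrt n).\qquad\blacksquare
$$

### Proof of Theorem 1

Let $Z_k=\operatorname{ave}_{i\in B_k}X_iV_i^T$, with polar decomposition $Z_k=Q_kH_k$. The error of link $k$ is $\mathcal E_k=Q_kM_kQ_{k+1}^T$.

**Lemma 1.** *Uniformly over $\mathcal X$, the pilots are overwhelmingly likely to satisfy $\operatorname{ave}_{i\in B_k}\|Q_kV_i-X_i\|^2\le C\varepsilon^2$ for all $k$. Given such pilots, we can write*

$$
Q_kU_i=(I+D_k)(X_i+\xi_i),\qquad i\in B_k,
$$

*where all the $\mathcal E_k$, $D_k$ and $\xi_i$ are independent and $\mathbb E\xi_i=0$. For each fixed $q$,*

$$
\|\mathbb E\mathcal E_k-I\|\le C\eta^2,\qquad\|\mathcal E_k-I\|_{L^q}+\|D_k\|_{L^q}\le C\eta,\qquad\|\xi_i\|_{L^q}\le C\Delta^{-1/2}.
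$$

*Proof.* Apply the first fact with $b=C/\theta$ and $v=Cp/\theta$. The matrix in step 1 is within $C\varepsilon p$ of the cohort's Gram matrix in operator norm, except with probability $Cpe^{-c\varepsilon^2\Delta}=n^{-\omega(1)}$. The missing diagonal contributes at most one to this norm.

By Weyl's inequality, the rank $d$ truncation is also within $C\varepsilon p$. The second fact gives the bound on the pilots, because projection onto the ball reduces errors and $Q_k$ is the optimal alignment. In particular, the singular values of $Z_k$ lie in $[c_0/2,1]$.

Condition on the pilots. Then $\mathbb ET_{kl}=Z_k^TZ_l$ exactly. Each entry of $T_{kl}$ is a sum of Poisson counts with weights $O(\eta^2)$ and total mean count $O(\eta^{-2})$. Its cumulant of order $j\ge2$ is $O(\eta^{2j-2})$, so $\|T_{kl}-\mathbb ET_{kl}\|_{L^q}\le C\eta$.

When every $T$ equals its mean, we have $\hat H_k=H_k$ and $M_k=Q_k^TQ_{k+1}$, and the prefactor in step 4 is $Q_k^TZ_l^{-T}$. The link and the prefactor are bounded functions of the $T$'s, with bounded second derivatives in a fixed neighborhood of the mean. Each therefore differs from its linearization by at most $C\|T-\mathbb ET\|^2$ everywhere. This proves the bounds on $\mathcal E_k$, and on $D_k=Q_k(\text{prefactor})Z_l^T-I$.

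Finally, take $\xi_i=Z_l^{-T}\operatorname{ave}_{j\in B_l}(Y_{ij}-X_i^TX_j)V_j$. Its weights are $O(1/\Delta)$ and its total mean count is $O(\Delta)$, so the same cumulant bound applies. Independence follows from the use of separate counts. $\blacksquare$

*Upper bound.* The link errors are independent and orthogonal, so

$$
\mathbb E\|\mathcal E_k\cdots\mathcal E_{l-1}-I\|_F^2=2\operatorname{tr}\Big(I-\prod_{j=k}^{l-1}\mathbb E\mathcal E_j\Big)\le C(l-k)\eta^2. \tag{5}
$$

Before projection, $Q_1\hat X_i=\mathcal E_1\cdots\mathcal E_{k-1}Q_kU_i$. There are $O(\tau)$ cohorts, so $\mathbb E\|Q_1\hat X_i-X_i\|^2\le C(\Delta^{-1}+\gamma_n)$. After projection this error is also at most 4. Taking $\hat P_{ij}=\hat X_i^T\hat X_j$ gives the bound for $\ell$.

*Lower bound.* Let $X_i^\circ$ cycle through the columns of $(I+\mathbf 1\mathbf 1^T/\sqrt d)/4$. These span $\mathbb R^d$, have norms at most $1/2$, and have inner products at least $1/16$. All small perturbations of this configuration lie in $\mathcal X$.

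Fix a skew-symmetric $\Omega$ of norm one. Compare $X_i^\circ$ with $e^{a\Omega i/n}X_i^\circ$, where $a^2=c\min(1,\gamma_n)$. By (4), the divergence is at most $Cnm\cdot\theta m^2a^2/n^2=Ca^2/\gamma_n$. The inner products differ by $X_i^{\circ T}(e^{a\Omega(j-i)/n}-I)X_j^\circ$, whose mean square is at least $c'a^2$. Le Cam's two-point bound gives risk of order at least $\min(1,\gamma_n)$.

Next multiply each $X_i^\circ$ with $i\le n/2$ by $1\pm c\Delta^{-1/2}$, using independent uniform signs. Changing one sign costs divergence $O(c^2)$. It changes every inner product of that resident with a resident $j>n/2$ by order $\Delta^{-1/2}$. Applying the two-point bound to each row gives risk of order at least $1/\Delta$. $\blacksquare$

### Proof of Theorem 2: lower bound

Assume $\gamma>0$, so that $\tau\to\infty$. Fix an integer $J$ and a finitely supported law $\nu$ on $\mathbb R$. Draw $z_{ja}$ independently from $\nu$, and put $\omega_j=J^{-1/2}\sum_az_{ja}\Omega_a\in\mathfrak g$. Define

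$$
g(s)=e^{\omega_1}\cdots e^{\omega_{j-1}}e^{(Js-j+1)\omega_j},\qquad \frac{j-1}J\le s\le\frac jJ .
$$

Let $X_i=g(i/n)X_i^\circ$, where the $X_i^\circ$ are independent draws from $F$, independent of $z$. Since $g(s)\in G$, the $X_i$ have the required law. Revealing the $X_i^\circ$ can only reduce the optimal risk.

Put $M(s,t)=g(s)^Tg(t)$, and let $\bar M$ be its posterior mean. The optimal estimate is now $X_i^{\circ T}\bar M(i/n,i'/n)X_{i'}^\circ$. Both $M$ and $\bar M$ vary by $O(1/\tau)$ over a pair of cohorts, and cohort second moments converge to $\Sigma$. The risk is therefore

$$
\iint\mathbb E\|\Sigma^{1/2}(M-\bar M)\Sigma^{1/2}\|_F^2\,ds\,dt+o(1). \tag{6}
$$

Write the mean of $A_{ii'}$ as $\lambda_{ii'}(1+\delta_{ii'})$, where $\lambda_{ii'}$ is its value at $z=0$. For an overlapping pair in the $j$th piece,

$$
\delta_{ii'}=\frac J\tau(t_{i'}-t_i)\frac{X_i^{\circ T}\omega_jX_{i'}^\circ}{X_i^{\circ T}X_{i'}^\circ}+O(\tau^{-2}).
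$$

The $O(m^2)$ pairs that straddle two pieces have $\delta_{ii'}=O(1/\tau)$. These pairs and the remainders contribute $o(1)$ to $\sum\lambda\delta^2$. Since $\int_0^1u^2(1-u)\,du=1/12$, the law of large numbers gives $\sum\lambda\delta^2\to|z|^2/\gamma$.

As $\max|\delta|\to0$, the log likelihood ratio under $z=0$ is

$$
\sum(A-\lambda)\delta-\tfrac12\sum\lambda\delta^2+o_p(1).
$$

The first sum is asymptotically linear in $z$, and it is asymptotically normal by Lindeberg's theorem. In the limit experiment, each $z_{ja}$ is observed with independent $N(0,\gamma)$ noise. If $\gamma=\infty$, nothing is observed. The parameter set is finite, so the Bayes risks in (6) converge to those of this experiment.

In the limit experiment, let $\gamma'$ be the Bayes squared error for one $z_{ja}$. Let $\omega_j'$ and $M'$ come from an independent posterior draw. The integrand in (6) equals $\operatorname{tr}\{\Sigma^2(I-\mathbb EMM'^T)\}$. The pairs $(\omega_j,\omega_j')$ are independent over $j$, and each is exchangeable. Hence

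$$
\mathbb Ee^{\omega_j}e^{-\omega_j'}=I+\tfrac12\mathbb E(\omega_j-\omega_j')^2+O(J^{-3/2})=I-\frac{\gamma'}J\Lambda+O(J^{-3/2}).
$$

Because $\Lambda$ commutes with $G$, we can take expectations in $MM'^T$ from the innermost pair outwards. This gives

$$
\mathbb EMM'^T=e^{-\gamma'|s-t|\Lambda}+O(J^{-1/2}).
$$

Letting $J\to\infty$ gives the lower bound $\operatorname{tr}\{\Sigma^2\varphi(\gamma'\Lambda)\}$. Taking $\nu$ to be a fine discretization of a wide normal law makes $\gamma'$ approach $\gamma$. $\blacksquare$

### Proof of Theorem 2: upper bound

Theorem 1 covers $\gamma=0$. Suppose first that $0<\gamma<\infty$. Block $b$ runs from cohort $a=2+(b-1)L$ to cohort $a+L$. We use only blocks that end before the last two cohorts.

**Lemma 2.** *One can choose $L\to\infty$, with $h=\eta^2Lp/m\to0$, and orthogonal estimates $M_b^*$ with the following properties. The errors $\mathcal E_b^*=Q_aM_b^*Q_{a+L}^T$ form a stationary 1-dependent sequence, each has the same law as its transpose, and*

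$$
\|\mathcal E_b^*-I-\Xi_b\|_{L^2}=o(\sqrt h).
$$

*Here the $\Xi_b$ are independent, centered and skew-symmetric, with $\mathbb E\|\Xi_b\|^4=O(h^2)$. In an $\mathcal I$-orthonormal basis, their covariance is $h\{I+o(1)\}$.*

*Proof.* First fix $L$ and $\delta\in(0,1/2)$. Use a total fraction $\delta$ of the affirmations for all runs of Algorithm 1, and form $Y_{ij}^*$ from the rest. The event excluded in Lemma 1 is negligible, since $\mathcal E^*_b$ is bounded and $\eta\ge c/n$.

*Construction.* Keeping the pilots, run steps 2–4 twice on the block, and chain from cohort $a$. The first run, projected onto the ball, gives $\bar X_i$. The second, unprojected, gives $\tilde X_i$ and the product of links $\tilde M=M_a\cdots M_{a+L-1}$.

Let $\mathcal B$ be the set of residents in the cohorts strictly between $a$ and $a+L$. For skew-symmetric $\Omega$, define

$$
c_{ij}=(t_j-t_i)w_{ij}\frac{\bar X_i^T\Omega\bar X_j}{\max(\bar X_i^T\bar X_j,c_0)},\qquad
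\mathcal S(\Omega)=\frac1{m^2}\sum_{i<j}c_{ij}\,(Y_{ij}^*-\tilde X_i^T\tilde X_j),
$$

where the sum is over overlapping pairs in $\mathcal B$. Note that $c_{ij}=c_{ji}$.

Let $\hat{\mathcal I}$ be the empirical version of $\mathcal I$ from the $\bar X_i$ in cohort $a$, with the same truncated denominator. Raise its eigenvalues, relative to the Frobenius inner product, to at least $c_0^2/12$. Those of $\mathcal I$ are at least $c_0^2/3$. Solve $\hat{\mathcal I}(\hat\Omega,\cdot)=\mathcal S$, and put $M_b^*=e^{\hat\Omega}\tilde M$.

*Expansion.* Multiplying all $\bar X_i$ and $\tilde X_i$ by $Q_a$ only conjugates $\hat\Omega$. We may therefore work in the true coordinates, where

$$
\mathcal E_b^*=e^{\hat\Omega}\,\mathcal E_a\cdots\mathcal E_{a+L-1}.
$$

All orders below are in $L^4$. Constants in $O(\eta)$ depend on $\delta$ but not on $L$.

The weights $c_{ij}$ are bounded. They differ by $o(1)$ from the weights $c_{ij}^\circ$ formed from the true positions, and $\hat{\mathcal I}=\mathcal I+o(1)$. Given the positions and pilots, these quantities are independent of the second run and of $Y^*$.

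Let $\kappa_k$ be the skew-symmetric part of $\mathcal E_k$. Orthogonality gives $\mathcal E_k=I+\kappa_k+O(\eta^2)$. For $i\in B_k$ and $j\in B_l$ with $i<j$, Lemma 1 yields

$$
\tilde X_i^T\tilde X_j-X_i^TX_j=\sum_{k\le u<l}X_i^T\kappa_uX_j+\big\{(\xi_i+D_kX_i)^TX_j+X_i^T(\xi_j+D_lX_j)\big\}+\xi_i^T\xi_j+o(\eta).
$$

We sum the three terms against $c_{ij}/m^2$ in turn.

* The pairs containing $\kappa_u$ are those that cross the boundary after cohort $u$. If this boundary is at least $m$ residents from both ends of $\mathcal B$, the law of large numbers gives the contribution $\mathcal I(\Omega,\kappa_u)+o(\eta)$. The constant is again $\int_0^1x^2(1-x)\,dx=1/12$. A bounded number of boundaries remain. The total is $\mathcal I(\Omega,\kappa)+O(\eta)$, where $\kappa=\sum_{u=a}^{a+L-1}\kappa_u$.
* The second term gives $m^{-1}\sum_ib_i^T(\xi_i+D_kX_i)$, where $b_i=m^{-1}\sum_jc_{ij}X_j$ and $k$ is the cohort of $i$. For $i$ at least $m$ residents from the ends, $\sum_j(t_j-t_i)w_{ij}=0$, so $b_i=o(1)$. The remaining $O(m)$ vectors $b_i$ are bounded. The $\xi_i$ are independent and centered, so the total is $O(\eta)$.
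* The third term is a sum of martingale differences in $j$. By Burkholder's inequality it is at most $C_Lm^{-1/2}\Delta^{-1}=o(\eta)$.

Define $\Xi_b$ by

$$
\mathcal I(\Xi_b,\Omega)=m^{-2}\sum_{i<j}c_{ij}^\circ\,(Y_{ij}^*-X_i^TX_j).
$$

Replacing $c^\circ$ by $c$ changes this sum by $o(\eta)$. We conclude that $\hat\Omega=\Xi_b-\kappa+O(\eta)$, and hence $\mathcal E_b^*=I+\Xi_b+O(\eta)$ in $L^2$.

The $\Xi_b$ involve disjoint sets of residents, so they are independent. Given the positions, $Y^*_{ij}$ has variance $X_i^TX_j/\{(1-\delta)\theta w_{ij}\}$. Therefore

$$
\operatorname{Var}\mathcal I(\Xi_b,\Omega)=\frac{1+O(1/L)+o(1)}{1-\delta}\;h\,\mathcal I(\Omega,\Omega).
$$

The Poisson cumulants give $\mathbb E\|\Xi_b\|^4\le Ch^2$. Now let $\delta\to0$ and $L\to\infty$ sufficiently slowly, with $L$ large enough in terms of $\delta$ that the $O(\eta)$ error is $o(\sqrt h)$.

*Symmetry.* For each block, with probability one half, apply the construction in reversed time and transpose the result. Reversal preserves the joint law of the positions, counts and pilots. The resulting error therefore has the same law as its transpose. Reversal and transposition each change the sign of $\Xi_b$, so the expansion is unchanged. A block uses only cohorts $a-1,\dots,a+L+1$, which gives stationarity and 1-dependence. $\blacksquare$

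Let $W_n(s)$ be the product of the $\mathcal E_b^*$ over the blocks completed by resident $ns$. There are $s\gamma_n/h+O(1)$ of them. The next lemma is a 1-dependent version of the central limit theorem on Lie groups (Wehn, 1962).

**Lemma 3.** *The finite-dimensional laws of $W_n$ converge to those of the left-invariant Brownian motion $W$ on $SO(d)$ with generator $\frac\gamma2\sum_a\Omega_a^2$. Here the sum is over an $\mathcal I$-orthonormal basis of all skew-symmetric matrices.*

*Proof.* Let $\pi$ be an orthogonal representation of $O(d)$, and put $x_b=\pi(\mathcal E_b^*)-I$. Then $x_b$ is bounded and equals $d\pi(\Xi_b)+o(\sqrt h)$ in $L^2$. It follows that $\mathbb Ex_{b-1}x_b=o(h)$ and $\mathbb E\|x_b\|^3=o(h)$. Symmetry under transposition gives

$$
\mathbb Ex_b=-\tfrac12\mathbb Ex_bx_b^T=h\mathcal L+o(h),\qquad\mathcal L=\tfrac12\sum_ad\pi(\Omega_a)^2 .
$$

Put $P_b=(I+x_1)\cdots(I+x_b)$. By 1-dependence,

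$$
\mathbb EP_b-\mathbb EP_{b-1}=\mathbb EP_{b-2}\,\mathbb Ex_b+\mathbb EP_{b-3}\,\mathbb E[x_{b-1}x_b]+O(\mathbb E\|x_b\|^3)=h\,\mathbb EP_{b-2}\,\mathcal L+o(h).
$$

Thus $\mathbb E\pi(W_n(s))\to e^{s\gamma\mathcal L}$. The Peter–Weyl theorem gives convergence in law, and the same holds for every increment. Disjoint increments become independent when one factor, which tends to $I$, is removed between them. $\blacksquare$

*Using the shape of $F$.* Chain the $M_b^*$, and use ordinary links to reach the cohorts inside each block. Since $L$ and $1/\delta$ grow slowly, the resulting estimates, projected onto the ball, satisfy

$$
Q_1\hat X_i=W_n(i/n)X_i+o(1)\quad\text{in }L^2,\text{ uniformly in }i.
$$

Fix $J$. For $0\le j<J$, choose $\hat O_j\in O(d)$ to minimize the Wasserstein distance between the law of $\hat O_jX$ and the empirical law of the $\hat X_i$ in the cohort at time $j\tau/J$. By compactness and the definition of $G$, the matrix $\hat O_j$ is within $o_p(1)$ of the coset $Q_1^TW_n(j/J)\,G$.

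Let $\mathfrak p$ be the $\mathcal I$-orthogonal complement of $\mathfrak g$. It is invariant under conjugation by $G$. For a small ball $\mathcal U\subset\mathfrak p$, the map $(u,g)\mapsto e^ug$ is a diffeomorphism from $\mathcal U\times G$ onto a neighborhood of $G$.

Set $O_0=\hat O_0$. If $O_j^T\hat O_{j+1}=e^ug$ with $u\in\mathcal U$ and $g\in G$, set $O_{j+1}=O_je^u$. Otherwise set $O_{j+1}=\hat O_{j+1}$.

Outside an event of limiting probability $O(1/J)$, all increments of $W_n$ on this grid lie in a small neighborhood of $I$. We can then write

$$
W_n(j/J)^TW_n((j+1)/J)=e^{u_j}e^{v_j},\qquad u_j\in\mathfrak p,\quad v_j\in\mathfrak g .
$$

We claim that

$$
O_j^TQ_1^TW_n(j/J)=g_j+o_p(1),\qquad g_0\in G,\quad g_{j+1}=g_je^{v_j}.
$$

This holds for $j=0$. If it holds at $j$, the rule selects $u=g_ju_jg_j^T+o_p(1)$, which cancels the factor $e^{u_j}$ and proves it at $j+1$.

Apply the generator of $W$ at $I$ to a smooth extension of the map $e^ue^v\mapsto e^v$, using a basis adapted to $\mathfrak g\oplus\mathfrak p$. The directions in $\mathfrak p$ contribute zero. In the limit $n\to\infty$, therefore,

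$$
\mathbb Ee^{v_j}=I-\frac{\gamma}{2J}\Lambda+O(J^{-2}).
$$

Put $\Gamma_{st}=e^{-\gamma|s-t|\Lambda/2}$. Independence of the increments gives $\mathbb E\,g_{\lfloor Js\rfloor}^Tg_{\lfloor Jt\rfloor}\to\Gamma_{st}$ as $n\to\infty$ and then $J\to\infty$.

For $j/J<i/n\le(j+1)/J$, let $X_i^\dagger=O_j^T\hat X_i$. This equals $g_jX_i$ up to an $L^2$ error $O(J^{-1/2})+o(1)$. Take

$$
\hat P_{ii'}=X_i^{\dagger T}\,\Gamma_{i/n,\,i'/n}\,X_{i'}^\dagger .
$$

Write $g=g_{\lfloor Js\rfloor}^Tg_{\lfloor Jt\rfloor}$. Up to vanishing errors, the risk averaged over the pair of cohorts at $(s,t)$ is

$$
\mathbb E\|\Sigma^{1/2}(\Gamma_{st}g-I)\Sigma^{1/2}\|_F^2=\operatorname{tr}\{\Sigma^2(I+\Gamma_{st}^2-2\Gamma_{st}\mathbb Eg)\}\longrightarrow\operatorname{tr}\{\Sigma^2(I-\Gamma_{st}^2)\}.
$$

Integrating over $s$ and $t$ proves the upper bound for finite $\gamma$.

*The case $\gamma=\infty$.* Use the ordinary links. By Lemma 1, Bernstein's inequality and the bounded differences inequality, it is overwhelmingly likely that, uniformly in $k$, the pilots are accurate, $\mathcal E_k=I+o(1)$, and the empirical law of cohort $k$ is within $o(1)$ of $F$.

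Fit $\hat O_k$ to the pilots of cohort $k$ as above. Then $\hat O_k^TQ_k^T=g_k+o(1)$ for some $g_k\in G$, and

$$
\hat O_k^TM_k\hat O_{k+1}=g_kg_{k+1}^T+o(1).
$$

Successively multiply $\hat O_{k+1}$ on the right by the element of $G$ that brings the left side closest to $I$. Consecutive $g_k$ are then within $o(1)$, so they all lie in one component of $G$.

Let $P_0$ project onto $\ker\Lambda$. Then $P_0g_k=g_1P_0$ for all $k$, so $P_0\hat O_k^TV_i$ consistently estimates $g_1P_0X_i$ in mean square. The inner products of these estimates have limiting risk $\operatorname{tr}\{\Sigma^2(I-P_0)\}$. $\blacksquare$

### Proof of Theorem 3

Realize $S_i=1\{\zeta_i\le\alpha+\beta^TX_i+\rho R_i\}$ with independent uniform variables $\zeta_i$. Define $S_i^\circ$ in the same way, with $r(X_i)$ in place of $R_i$.

**Lemma 4.** *We have $\sum_i\mathbb E\{|R_i-r(X_i)|+|S_i-S_i^\circ|\}=o(n)$.*

*Proof.* With $d_i=\sum_jA_{ij}$,

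$$
d_i|R_i-r(X_i)|\le\sum_{j<i}A_{ij}|S_j-S_j^\circ|+\Big|\sum_{j<i}A_{ij}S_j^\circ-d_ir(X_i)\Big|.
$$

For $m<i\le n-m$, equation (2) shows that the last expression is centered given $X_i$. Its variance is $O(\Delta)$. For other $i$ its absolute mean is $O(\Delta)$. Also

$$
\mathbb E\,d_j|S_j-S_j^\circ|=|\rho|\,\mathbb E\,d_j|R_j-r(X_j)|.
$$

Summing over $i$ gives

$$
(1-|\rho|)\sum_i\mathbb E\,d_i|R_i-r(X_i)|\le C(n\sqrt\Delta+m\Delta)=o(n\Delta).
$$

It is overwhelmingly likely that every $d_i$ is at least $c\Delta$, and the claim follows. $\blacksquare$

**Lemma 5.** *Suppose that $|y|\le1$ and that $y$ has Haar average zero on each orbit of $G_0$. If $\Pi$ is an orthogonal projection of rank at most $K\ge1$, computed from $A$, then*

$$
\mathbb E\|\Pi y\|^2\le Cn\,(K/\gamma_n)^{1/3}.
$$

*Proof.* We may assume that $a=(K/\gamma_n)^{1/3}<1/8$. Divide the residents into $N=\lceil K/a\rceil\le2a^2\gamma_n$ consecutive equal pieces. Draw independent Haar elements $g_1,\dots,g_N$ of $G_0$.

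On piece $j$, define a path in $G_0$ that equals $I$ on the first and last fractions $a$, and equals $g_j$ on the middle fraction $1-4a$. Join these parts by geodesics of bounded length. Each part has more than $m$ residents, since $an/N\ge m^2\Delta/(2a)$. As before, obtain $X_i$ by applying this path to independent $X_i^\circ\sim F$, and reveal the $X_i^\circ$.

The mean of each count depends on at most one $g_j$, so the $g_j$ are independent under the posterior. The posterior covariance of $y$ is block diagonal, with norm at most $2n/N$. It contributes at most $2Kn/N\le2an$ to $\mathbb E\|\Pi y\|^2$.

Replacing $g_j$ by $I$ affects $O(man/N)$ pairs, and the path has steps of size $O(N/(an))$. By (4), the divergence is at most $CN/(a\gamma_n)\le Ca$. This bounds the mutual information between $g_j$ and $A$ given the $X_i^\circ$.

For a resident in the middle of a piece, $y(g_jX_i^\circ)$ has prior mean zero. By Pinsker's inequality, its squared posterior mean has expectation at most $Ca$. The other residents number $O(an)$. The posterior mean of $y$ therefore also contributes at most $Can$. $\blacksquare$

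*Part (a).* By Lemma 1 and (5), the $\hat X_i$ within a period equal a common orthogonal transform of the $X_i$, up to mean squared error $C(\Delta^{-1}+\gamma_n/N)=o(1)$. Each period has at least $m$ residents.

Consider any bounded function of $(X_i,\zeta_i)$. In all but an $o_p(1)$ fraction of periods, its fitted values on $\hat X$ agree in mean square, up to $o_p(1)$, with its population linear projection on $X$. The remaining periods contribute $o_p(n)$ to squared norms, because projections are contractions.

Apply this to $1$, $r(X_i)$ and $S_i^\circ$, and use Lemma 4. By linear independence, $\hat\rho$ converges to the coefficient of $r(X)$ in the population regression of $S^\circ$ on $(1,X,r(X))$. That coefficient is $\rho$.

*Part (b).* Here $r_0(x)=x^T\Sigma\beta/(2x^T\mathbb EX)$. The vector $\mathbb EX$ is fixed by $G$, and $\Sigma\beta$ is orthogonal to the vectors fixed by $G_0$. Hence $r_0$ has average zero on each orbit.

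Let $\Pi_1$ project onto the intercept and the adjustment columns. Lemma 5 gives $\|\Pi_1r_0\|^2=o_p(n)$. Without adjustment, the same bound follows from $\mathbb Er_0(X)=0$. By Lemma 4, $(I-\Pi_1)R=r_0+o_p(\sqrt n)$ in norm. Thus

$$
\hat\rho=\frac{r_0^TS}{\|r_0\|^2}+o_p(1),
$$

and the law of large numbers gives (3).

*Part (c).* The vector $e_1$ is fixed by $G$, so $\mathbb E[r_0(X)e_1^TX]=0$. By Proposition 1, $r_0$ is asymptotically orthogonal to the ASE. It is also asymptotically orthogonal to the intercept.

Since $e_1^TX$ is not constant, the function $1$ has a nonzero component orthogonal to it. Proposition 1, applied to that component, shows that the angle between the intercept and the ASE stays bounded away from zero. Therefore $\|\Pi_1r_0\|^2=o_p(n)$, and the argument of part (b) applies. $\blacksquare$
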